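\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Identifiability and Optimal Rates in Learning Homogeneous Linear ODE Systems without Time Stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Linear Ordinary Differential Equations (ODEs) are often fitted to snapshots whose times and order were never recorded, while the theory of learning them from a single trajectory assumes known times. This paper removes that assumption for systems with distinct nonzero real eigenvalues. Generically, $d+3$ unordered error-free observations determine a $d$-dimensional system up to the unit and direction of time, and $d+1$ never do. Under Gaussian noise, with unknown covariance and unknown distribution of the times, we determine the optimal rate of inference. It depends on the dimension $r$ of the span of the eigenvalues over the rationals, and on their signs. If $r=1$, the rate is $n^{-1/2}$. If $r\ge2$, that rate is impossible. Under a Diophantine condition that holds for almost all matrices and for all rational ones, the optimal rate is then $n^{-1/2}\exp\{(\log n)^{1/(2r-1)+o(1)}\}$ when the eigenvalues have one sign, and $n^{-1/2}\exp\{(\log\log n)^{2/(r-1)+o(1)}\}$ when they have both signs. One estimator attains all these rates. So does one confidence set, which is valid for every sample size and yields a test of the causal structure. In contrast, no polynomial rate holds uniformly over any open set of such systems.
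\end{abstract}

\section{Introduction}

The matrix $A$ in a linear ODE $\dot x=Ax$ records which variables act directly on which others. \citet{wang} studied whether it can be learned from one trajectory. They showed that $d+1$ equally-spaced observations identify $A$ if the initial condition is a cyclic vector and the eigenvalues are real and distinct. Under noise they obtained the rate $n^{-1/2}$, confidence sets and a test for causal links. They also showed that a known linear rescaling of time does no harm, and proposed irregular observation times as the next problem.

In many applications the times are not available at all. Measuring a cell destroys it, and the stage it had reached in its development is unknown. A common practice is to assign a \emph{pseudotime} to each snapshot \citep{trapnell} and to fit a linear ODE as if those times were correct \citep{matsumoto}. We ask whether such data determine the causal structure, and how much accuracy is lost with the clock. Our contributions are the following.

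{\bf Establish identifiability without times or order.} For almost all systems with real spectrum and almost all sampling times, $d+3$ points of the trajectory determine $A$ up to a scalar factor, among all real matrices. This is within one observation of the best possible.

{\bf Determine the optimal rate of inference.} We prove upper and lower bounds with the same exponents, listed in Table~\ref{tab:rates}. The lower bounds hold at each individual system. The upper bounds are attained by a procedure that knows neither the spectrum, nor the noise covariance, nor the distribution of the times.

{\bf Give valid causal inference and its limits.} Our confidence set has the nominal coverage for every $n$, with no identifiability assumption, and shrinks at the optimal rate of the true system. This adaptation matters, because we also prove that the worst-case rate over any neighborhood is slower than every power of $n$.

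\begin{table}[h]
\centering
\caption{Optimal rates without time stamps; $r$ is the rational rank of the eigenvalues.}\label{tab:rates}
\begin{tabular}{ll}
\toprule
Spectrum & Rate\\
\midrule
$r=1$ & $n^{-1/2}$\\
$r\ge2$, both signs, Diophantine & $n^{-1/2}\exp\{(\log\log n)^{2/(r-1)+o(1)}\}$\\
$r\ge2$, one sign, Diophantine & $n^{-1/2}\exp\{(\log n)^{1/(2r-1)+o(1)}\}$\\
worst case over a neighborhood & $n^{-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Identifiability Condition from Untimed Observations}

Let $d\ge2$ and consider
\begin{equation}\label{eq:ode}
\dot x(t)=Ax(t),\qquad x(0)=x_0\in\R^d .
\end{equation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\N=\{0,1,\dots\}$, and $|\alpha|=\sum_j|\alpha_j|$ for $\alpha\in\Z^d$. We use three conditions, of which the first two are those of \citet{wang}.
\begin{enumerate}
\item[A1] The vectors $x_0,Ax_0,\dots,A^{d-1}x_0$ span $\R^d$.
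\item[A2] The eigenvalues of $A$ are real and distinct, $\lambda_1<\dots<\lambda_d$.
\item[A3] No eigenvalue is zero.
\end{enumerate}
Put $\lambda=(\lambda_1,\dots,\lambda_d)^\top$ and $\Lambda=\diag\lambda$. Under A1 and A2 there is an invertible $V$ with
\begin{equation}\label{eq:gamma}
A=V\Lambda V^{-1},\qquad x(t)=V\gamma(t),\qquad \gamma(t)=(e^{\lambda_1t},\dots,e^{\lambda_dt})^\top .
\end{equation}
The matrices $A$ and $cA$, $c\neq0$, have the same orbits, so untimed data cannot separate them. They also have the same zero entries, and hence the same causal structure.

\begin{definition}[identifiability up to time scale]
Let $\mathcal X$ be a set of points on the trajectory. System \eqref{eq:ode} is identifiable up to time scale from $\mathcal X$ if every $(x_0',A')\in\R^d\times\R^{d\times d}$ with $\mathcal X\subset\{e^{A's}x_0':s\in\R\}$ has $A'=cA$ for some $c\ne0$.
\end{definition}

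The competing system may have complex or repeated eigenvalues, and may visit the points in any order.

\begin{theorem}\label{thm:id}
Among systems satisfying \textnormal{A1--A3}, the following hold.
\begin{enumerate}
\item[\textnormal{(i)}] No system is identifiable up to time scale from any $d+1$ points.
\item[\textnormal{(ii)}] For Lebesgue almost every $(x_0,A,t_1,\dots,t_{d+3})$, the system is identifiable up to time scale from the set $\{x(t_1),\dots,x(t_{d+3})\}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:id} is proved in Appendix~\ref{app:id}. Without noise, two additional observations thus replace the clock.

\section{Asymptotic Properties of a Moment Estimator}

{\bf Measurement model.} We observe only
\[
y_i=e^{A\tau_i}x_0+\epsilon_i,\qquad i=1,\dots,n.
\]
The times $\tau_i$ have an unknown distribution $G$ on $[0,T]$, the errors $\epsilon_i$ are $N(0,\Sigma)$ with unknown positive definite $\Sigma$, and all these variables are independent. The parameter $\theta=(x_0,A,\Sigma)$ ranges over a set $\Theta$, and $G$ over all probability measures on $[0,T]$. The law of $y_i$ is $\PP_{\theta,G}$. Stars denote true values, and $\PP^*=\PP_{\theta^*,G^*}$. The error is measured by
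\[
\rho(A,A^*)=\min_{c\in\R}\|cA-A^*\|/\|A^*\|.
\]
For nonzero matrices this is the sine of the angle between the lines they span, which is a metric on lines.

\medskip\noindent{\bf Moment estimator and confidence set.} For two laws on $\R^d$ let
\[
D(\PP,\PP')^2=\sum_{\alpha\in\N^d}\Big(\frac{\EE_{\PP}\,y^\alpha-\EE_{\PP'}\,y^\alpha}{|\alpha|!}\Big)^2 .
\]
Let $\PP_n$ be the empirical law of the $y_i$. Let $(\hat\theta_n,\hat G_n)$ be a measurable choice that minimizes $D(\PP_n,\PP_{\theta,G})$ to within $n^{-1/2}$, and let $\hat A_n$ be its matrix. For a level $1-\alpha_0\in(0,1)$ define
\[
\mathcal C_n=\Big\{A:\ D(\PP_n,\PP_{\theta,G})^2\le\frac{\bar\sigma^2}{\alpha_0n}\text{ for some }\theta=(x_0,A,\Sigma)\in\Theta\text{ and some }G\Big\},
\]
where $\bar\sigma^2=\sup_{\theta,G}\sum_\alpha\EE_{\theta,G}\,y^{2\alpha}/|\alpha|!^2$. This constant is finite for compact $\Theta$, because $\EE\|y\|^{2k}\le C^kk!$.

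\medskip\noindent{\bf Assumptions.} Conditions A1--A3 are imposed only on the true system, to which $\lambda,V,\gamma$ now refer. Its \emph{rational rank} is
\[
r=\dim_{\mathbb Q}(\mathbb Q\lambda_1+\dots+\mathbb Q\lambda_d)\in\{1,\dots,d\}.
\]
\begin{enumerate}
\item[A4] $\Theta$ is compact and contains $\theta^*$ in its interior.
\item[A5] $G^*$ has infinite support.
\item[A6] $G^*$ dominates a positive multiple of Lebesgue measure on an interval $I_0\subset[0,T]$ of positive length.
\item[A7] For each $\eta>0$ there is $c>0$ such that $|\ip{\alpha}{\lambda}|\ge c|\alpha|^{-(r-1)-\eta}$ whenever $\alpha\in\Z^d$ and $\ip\alpha\lambda\ne0$.
\end{enumerate}
A5 serves the upper bounds and the stronger A6 the lower bounds. The Diophantine condition A7 is automatic if $r=1$. It holds whenever $A^*$ has algebraic entries, by the theorem of \citet{schmidt}: real algebraic $\xi_1,\dots,\xi_r$ that are independent over $\mathbb Q$ satisfy $|\ip v\xi|\ge c_\eta|v|^{-(r-1)-\eta}$ for all nonzero $v\in\Z^r$.

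By the Borel--Cantelli lemma, A7 holds with $r=d$ for almost every spectrum. This covers sparse systems too. For fixed off-diagonal entries, the map from the diagonal to the characteristic polynomial has a polynomial Jacobian whose leading part is a Vandermonde determinant. So only a null set of diagonals gives a real spectrum for which $r<d$ or A7 fails.

For $r\ge2$ set
\[
(L(u),\kappa)=\begin{cases}\big(\log u,\ \frac1{2r-1}\big)&\text{if the eigenvalues have one sign,}\\[2pt]
\big(\log\log u,\ \frac2{r-1}\big)&\text{if they have both signs,}\end{cases}
\qquad R_n(a)=\frac{\exp\{L(n)^a\}}{\sqrt n}.
\]

\subsection{Rates of Convergence}

\begin{theorem}\label{thm:upper}
Suppose \textnormal{A1--A5} hold, and let $\mathrm{err}_n=\sup\{\rho(A,A^*):A\in\mathcal C_n\cup\{\hat A_n\}\}$. Then $\mathrm{err}_n\to0$ in probability. Moreover:
\begin{enumerate}
\item[\textnormal{(i)}] if $r=1$, then $\mathrm{err}_n=O_p(n^{-1/2})$;
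\item[\textnormal{(ii)}] if $r\ge2$ and \textnormal{A7} holds, then for every $\eta>0$, $\mathrm{err}_n\le R_n(\kappa+\eta)$ with probability tending to one.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Suppose \textnormal{A1--A4} and \textnormal{A6} hold. There is a matrix $E$, not a multiple of $A^*$, with the following property. For $\theta_n=(x_0^*,A^*+\delta_nE,\Sigma^*)$ there are distributions $G_n$ such that
\[
\|\PP_{\theta_n,G_n}^{\otimes n}-(\PP^*)^{\otimes n}\|_{\mathrm{TV}}\to0
\]
\begin{enumerate}
\item[\textnormal{(i)}] for every positive $\delta_n=o(n^{-1/2})$, if $r=1$;
\item[\textnormal{(ii)}] for some $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, if $r\ge2$;
\item[\textnormal{(iii)}] for $\delta_n=R_n(\kappa-\eta)$ and every $\eta>0$, if $r\ge2$ and \textnormal{A7} holds.
\end{enumerate}
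If $r=d$, every matrix $E$ has this property.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\rho(A^*+\delta_nE,A^*)\asymp\delta_n$, every estimator errs by at least $c\delta_n$, with probability at least $1/2-o(1)$, under one of the two laws. For confidence sets the bound holds at $\theta^*$ itself. Any set with coverage $1-\alpha_0$ over the model contains $A^*+\delta_nE$ with $\PP^*$-probability at least $1-\alpha_0-o(1)$. Together with Theorem~\ref{thm:upper}, this gives the first three rows of Table~\ref{tab:rates}. Knowing $x_0^*$ and $\Sigma^*$ would not change them.

Here is an informal explanation of the exponents. On the curve $\gamma$, the monomial $z^\alpha$ equals $e^{\omega t}$ with frequency $\omega=\ip\alpha\lambda$. Monomials of degree at most $m$ supply about $m^{r-1}$ frequencies per unit length, and using them inflates the noise by $\exp(m^{1+o(1)})$. A change in $G$ alters the moments by a function of $\omega$, which must not grow too fast where there are frequencies. If the frequencies extend in both directions, such a function can oscillate only about $(\log\log n)^2$ times per unit length. If they lie on a half-line, it can oscillate about $\sqrt{(\log n)/m}$ times per unit length near $|\omega|=m$. A change in $A$ becomes visible at the degree where the frequencies outnumber the oscillations, which is $m\approx L(n)^\kappa$.

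Spectra that are extremely close to rank one are much harder.

\begin{theorem}\label{thm:uniform}
Suppose \textnormal{A1--A4} and \textnormal{A6} hold. For every neighborhood $\mathcal U\subset\Theta$ of $\theta^*$ and every $a>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde A_n}\ \sup_{\theta\in\mathcal U,\ G\ge G^*/2}\PP_{\theta,G}^{\otimes n}\big(\rho(\tilde A_n,A)>n^{-a}\big)\ge\tfrac12 ,
\]
where the infimum is over all estimators.
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. The restriction $G\ge G^*/2$ shows that the cause is not a degenerate sampling design.

\subsection{Inferring the Causal Structure}

We report a causal link from $x_k$ to $x_j$ when $a_{jk}\ne0$ for every $A\in\mathcal C_n$.

\begin{corollary}\label{cor:graph}
Let $\Theta$ be compact. For every $n$, $\theta^*\in\Theta$ and $G^*$, with probability at least $1-\alpha_0$ we have $A^*\in\mathcal C_n$ and no false link is reported. Under \textnormal{A1--A5}, every true link is reported with probability tending to one.
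\end{corollary}

The proof is in Appendix~\ref{app:upper}. The control of false links does not use A1--A3, which cannot be checked before the system is known. In the other direction, suppose that $r=d$, A6 and A7 hold, and $a^*_{jk}=0$. Theorem~\ref{thm:lower} with $E=e_je_k^\top$ shows that no test can detect a link of strength $R_n(\kappa-\eta)$ for all $G$.

\section{Examples}

Take $x_0^*=(1,1)^\top$ and uniformly distributed times. For $A^*=\diag(-1,-2)$ the orbit is a parabola and the rate is $n^{-1/2}$. For $\diag(-1,-\sqrt2)$ the rate is multiplied by $\exp\{(\log n)^{1/3+o(1)}\}$. For the saddle $\diag(-1,\sqrt2)$ it is multiplied by $\exp\{(\log\log n)^{2+o(1)}\}$.

The two-dimensional system simulated by \citet{wang} has the positive eigenvalues $0.88\pm\sqrt{0.6764}$, so $r=2$. Deleting its time stamps costs the factor $\exp\{(\log n)^{1/3+o(1)}\}$. For almost every saddle with real spectrum in dimension $d\ge4$ we have $\kappa<1$. The loss is then unbounded but smaller than every power of $\log n$.

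\section{Related Work}

Three lines of work are closest to ours.

\subsection{Identifiability Analysis of Linear ODE Systems}
\citet{stanhope} characterized identifiability from one trajectory by A1. \citet{wang} treated discrete noisy observations, and \citet{casolo} studied the failure of identifiability for sparse matrices. These works use known times.

\subsection{Learning Dynamics without Sequence Information}
\citet{huang} posed the problem of learning discrete-time linear systems from unordered data and proposed approximate likelihood algorithms. \citet{stein} prove reconstruction when some coordinates supply an approximate clock. \citet{tran} give conditions for recovering the temporal order in linear stochastic differential equations. We know of no earlier optimal rates for an untimed ODE trajectory observed with noise.

\subsection{Errors in Variables and Polynomial Approximation}
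Our model is a nonlinear errors-in-variables model. For polynomial relations, correcting monomials for the noise is a classical route to consistent estimation \citep{chan,kukush}, and our case $r=1$ rests on that idea. For general regression functions, \citet{taupin} and \citet{butucea} obtained upper bounds, some of them nearly parametric. The latter ask whether the rate $n^{-1/2}$ is always attainable. With $A^*=\diag(1,\vartheta)$ and $E=\diag(0,1)$, Theorem~\ref{thm:lower} gives a local lower bound above that rate for the regression function $x^\vartheta$ at every irrational $\vartheta$.

Several tools are adapted from elsewhere. Bounding the distance between Gaussian mixtures by moment differences follows \citet{cai} and \citet{wu}. The logarithmic derivative bound in Proposition~\ref{prop:key} is of the type proved by \citet{nevai}, and interpolation at separated nodes by band-limited functions goes back to \citet{ingham}. Lemma~\ref{lem:net} is a standard transference argument \citep{cassels}. The two sign patterns are the Poincar\'e and Siegel domains of normal form theory \citep{arnold}. We prove the versions of these tools that we need.

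\section{Conclusion}

A linear ODE with real spectrum, and its causal structure, can be learned from one trajectory without times or order. For almost every such system the cost is a factor $n^{o(1)}$, whose size is governed by the arithmetic and the signs of the eigenvalues.

Our constants depend on the system, and we make no claim about computing the estimator efficiently. We have not decided whether $d+2$ error-free observations can suffice. Complex spectra, for which the frequencies spread over a planar region, are a natural next case.

\appendix
\section{Detailed Proofs}

Constants $c,C$ may depend on the true parameters and on quantities declared fixed, but not on $n,m,K,\delta$. We use two classical facts.
\begin{itemize}
\item[(Z)] A nonzero function $\sum_lp_l(t)e^{\omega_lt}$, with real polynomials $p_l$ and distinct real $\omega_l$, has at most $\sum_l(1+\deg p_l)-1$ real zeros, counted with multiplicity.
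\item[(C)] A polynomial of degree at most $K$ bounded by $1$ on $[-1,1]$ is bounded by $\exp(K\operatorname{arcosh}|x|)\le(2|x|)^K$ at real $|x|\ge1$. Its coefficients are bounded by $C^K$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}

We begin with a rigidity lemma, which is also used later.

\begin{lemma}\label{lem:rigid}
Assume \textnormal{A1--A3}.
\begin{enumerate}
\item[\textnormal{(a)}] Let $B\in\R^{d\times d}$ and $\mu\in\R^d$. If $(B+t\diag\mu)\gamma(t)$ is a multiple of $\dot\gamma(t)$ at $2d$ distinct times, then $B=a\Lambda$ and $\mu=a'\lambda$ for some scalars $a,a'$.
\item[\textnormal{(b)}] If $e^{A's_k}x_0'=x(t_k)$ for bounded infinite sequences $s_k,t_k$ with the $t_k$ distinct, then $A'=cA$ and $e^{A's}x_0'=x(t_0+cs)$ for some $c\ne0$ and $t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $h_j(t)=\lambda_j^{-1}(\mu_jt+\sum_lB_{jl}e^{(\lambda_l-\lambda_j)t})$ agree at the given times. The nonzero exponents are positive in $h_1$ and negative in $h_d$. By (Z), $h_1-h_d$ vanishes identically, so $h_1=a+a't$. By (Z) again, each $h_j-h_1$ vanishes identically. Comparing coefficients gives the claim.

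(b) The $s_k$ are distinct, since $x$ is injective. Let $s_*$ be a limit point and $z(s)=V^{-1}e^{A's}x_0'$. Then $z_1(s_*)>0$, so $\phi=\lambda_1^{-1}\log z_1$ is analytic near $s_*$, and it is not constant. The analytic function $z-\gamma\circ\phi$ vanishes at the $s_k$, hence near $s_*$. Differentiating gives $V^{-1}A'V\gamma(\phi)=\phi'\dot\gamma(\phi)$. By (a), $A'=cA$, and then $\phi'=c\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
(i) By (Z), the matrix $X=[x(t_1),\dots,x(t_{d+1})]$ has rank $d$. Let $c$ span its kernel. The function $\sum_ic_ie^{\zeta t_i}$ vanishes at $\zeta=\lambda_1,\dots,\lambda_d$, and these zeros are simple by (Z).

Put $s_i=t_i$ for $i\le d$, and take $s_{d+1}\ne t_{d+1}$ close to $t_{d+1}$. Then $\sum_ic_ie^{\zeta s_i}$ has $d$ distinct real zeros $\lambda_j'$. The matrix $X'=(e^{\lambda_j's_i})_{j,i}$ has the same kernel as $X$, so $X=V'X'$ with $V'$ invertible. Hence a trajectory of $A'=V'\diag(\lambda')V'^{-1}$ passes through $x(t_i)$ at time $s_i$. If $A'=c'A$, injectivity of $x$ would give $t_i-t_1=c'(s_i-s_1)$ for all $i$. This is impossible as $d\ge2$.

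\medskip\noindent(ii) {\bf Step i: a map between spaces of equal dimension.} Let $p$ be a monic real polynomial of degree $d$, and $s=(0,1,s_3,\dots,s_{d+2})$. Evaluate the solutions of $p(\partial_t)y=0$ at the times $s$. On the open set of $(p,s)$ where this evaluation is injective, let $\Phi(p,s)$ be its image. This defines an analytic map into the Grassmannian of $d$-planes in $\R^{d+2}$. Source and target have dimension $2d$.

By affine changes of time, we may assume that the true system and any competitor reach the first two points at times $0$ and $1$. Let $X=[x(t_1),\dots,x(t_{d+2})]$, which has rank $d$. If a competitor has characteristic polynomial $p$ and visiting times $s$, then $\Phi(p,s)$ is the row space of $X$, by the Cayley--Hamilton theorem. Moreover $(p,s)$ and $X$ determine the competitor.

\medskip\noindent{\bf Step ii: $d\Phi$ is invertible at almost every true $(\lambda,t)$.} Use the roots $\lambda$ as local coordinates for $p$. A tangent vector $(\mu,h)$, with $h_1=h_2=0$, is in the kernel exactly when each vector $((\mu_jt_i+\lambda_jh_i)e^{\lambda_jt_i})_i$ lies in the row space of $X$. Then $h\in\bigcap_jH_j$, where the hyperplane $H_j\subset\R^{d+2}$ consists of the evaluations of solutions of
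\[
q_j(\partial_t)y=0,\qquad q_j(\zeta)=\zeta\,p(\zeta+\lambda_j).
\]
The $q_j$ are linearly independent, by Taylor's formula and the Vandermonde determinant.

Replace $\lambda$ by $\varepsilon\lambda$, so that the solutions become $y(\varepsilon t)$. As coordinates of $h$, use the scaled divided differences $k!\,\varepsilon^{-k}[t_1,\dots,t_{k+1}]h$, $0\le k\le d+1$. As $\varepsilon\to0$, the coordinates of $y(\varepsilon t)$ tend to $y^{(k)}(0)$. So $H_j$ tends to the hyperplane whose normal is the coefficient vector of $q_j$. For small $\varepsilon$ the intersection therefore has dimension two, and consists of the evaluations of affine functions. Thus $h=0$, and $\mu=0$ by (Z). By analyticity, $d\Phi$ is singular at $(\varepsilon\lambda,t)$ for only countably many $\varepsilon>0$. The claim follows by Fubini's theorem.

\medskip\noindent{\bf Step iii: the last point.} By Sard's theorem and Step ii, the row space of $X$ is a regular value of $\Phi$ for almost every $(\lambda,t)$. Its preimage is discrete, so there are countably many normalized competitors. By Lemma~\ref{lem:rigid}(b), each one not proportional to $A$ shares only countably many points with the true trajectory. Almost every $t_{d+3}$ excludes all of them. Finally, $(V,\lambda)\mapsto(x_0,A)$ is a diffeomorphism and preserves null sets.
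\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:graph}}\label{app:upper}

Write $\omega_\alpha=\ip\alpha\lambda$. For a polynomial $F(z)=\sum_\alpha c_\alpha z^\alpha$ and $b\ge1$, let
\[
\|F\|_b=\sum_\alpha|c_\alpha|\,|\alpha|!\,b^{|\alpha|}.
\]
Checking on monomials gives $\|\partial_jF\|_b\le\|F\|_b$ and $\|F_1\cdots F_k\|_b\le\prod_i\|F_i\|_{kb}$. For a fixed linear map $M$ we have $\|F\circ M\|_b\le\|F\|_{Cb}$, and on a fixed bounded set $|F|\le C\|F\|_1$. Also
\begin{equation}\label{eq:dual}
|\EE_\PP F-\EE_{\PP'}F|\le\|F\|_1\,D(\PP,\PP').
\end{equation}

\begin{lemma}\label{lem:net}
Assume $r\ge2$ and \textnormal{A7}, and fix $\eta>0$. For all large $m$ and every $p\in\R^d$ there is $\alpha\in\Z^d$ with $\|\alpha-p\|_\infty\le m$ and $|\ip{\alpha-p}\lambda|\le m^{-(r-1)+\eta}$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_r$ be a basis of the group $\sum_j\Z\lambda_j$, and fix a small $\eta'>0$. By A7, for small $c$ and large $X$ the body
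\[
\mathcal B=\{v\in\R^r:\|v\|_\infty\le X,\ |\ip v\xi|\le cX^{-(r-1)-\eta'}\}
\]
contains no nonzero integer point. Its volume is at least $c'X^{-\eta'}$. By Minkowski's second theorem, the product of its successive minima is at most $2^r/\mathrm{vol}(\mathcal B)$. All of them are at least one, so the last is at most $CX^{\eta'}$. Hence $\Z^r+CX^{\eta'}\mathcal B=\R^r$.

It follows that every number in a fixed bounded interval is within $CX^{-(r-1)}$ of some $\omega_\beta$ with $|\beta|\le CX^{1+\eta'}$. Apply this to $\ip{p-\lfloor p\rfloor}\lambda$, with $X$ a small multiple of $m^{1/(1+\eta')}$, and put $\alpha=\lfloor p\rfloor+\beta$.
\end{proof}

The main step is to construct approximate equations for the orbit that are cheap to estimate.

\begin{proposition}\label{prop:key}
Assume \textnormal{A2, A3} and \textnormal{A7}. Fix $b\ge1$, $\eta>0$ and a compact interval $I$. For every large integer $K$ there is $N\ge3$ with the following property. For each $t_0\in I$ and each unit vector $\nu\perp\dot\gamma(t_0)$, some polynomial $F$ satisfies
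\[
\nabla F(\gamma(t_0))=\nu,\qquad\|F\|_b\le N,\qquad\sup_I|F\circ\gamma|\le Ne^{-K}.
\]
Here $N$ is bounded if $r=1$, and $\log N\le L(e^K)^{\kappa+\eta}$ if $r\ge2$.
\end{proposition}

\begin{proof}
{\bf Step i: reduction to an approximation problem.} Let $b'=b\max_{j,t\in I}e^{|\lambda_jt|}$ and $a_k=k!\,b'^k$. It suffices to find, for each $\nu'\perp\lambda$ with $\|\nu'\|\le1$, finitely many coefficients with
\begin{equation}\label{eq:coef}
\sum_\alpha c_\alpha\omega_\alpha^k=0\quad(0\le k\le K),\qquad\sum_\alpha|c_\alpha|a_{|\alpha|}\le N_0,\qquad\sum_\alpha c_\alpha\alpha=\nu'.
\end{equation}
Indeed, $F(z)=\sum c_\alpha(e^{-\Lambda t_0}z)^\alpha$ then has $\|F\|_b\le N_0$ and gradient $e^{-\Lambda t_0}\nu'$ at $\gamma(t_0)$. For $t\in I$,
\[
|F(\gamma(t))|\le\sum_\alpha|c_\alpha|\sum_{k>K}\frac{|\omega_\alpha(t-t_0)|^k}{k!}\le e^{-K}\sum_\alpha|c_\alpha|e^{e|\omega_\alpha(t-t_0)|}\le CN_0e^{-K}.
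\]
Since $e^{\Lambda t_0}\nu\perp\lambda$, a bounded rescaling gives the proposition with $N=CN_0$.

If $r=1$, then $\lambda^\perp$ has a basis of vectors $\alpha-\beta$ with $\alpha,\beta\in\N^d$. Combinations of the binomials $z^\alpha-z^\beta$ satisfy \eqref{eq:coef} with bounded $N_0$.

Let $r\ge2$ and fix a small $\eta'\in(0,1/4)$. Put $C_2=\max(3,\max_j|\lambda_j|^{-1})$, $C_1=1+2\sqrt d+C_2$ and $\ell=2C_2\log K$. Choose
\[
\begin{array}{llll}
\text{both signs:}&m=\lceil(\log K)^{2/(r-1-2\eta')}\rceil,&\ell'=\ell,&I_K=[-K,K];\\[3pt]
\text{one sign:}&m=\lceil K^{1/(2r-1-4\eta')}\rceil,&\ell'=30\ell\sqrt{K/m},&I_K=[-m,K].
\end{array}
\]
In the second case we take the $\lambda_j$ positive, as \eqref{eq:coef} is unchanged by $\lambda\mapsto-\lambda$. With $\Delta=m^{-(r-1)+\eta'}$, both choices give
\begin{equation}\label{eq:mesh}
\ell\le\ell'\le K,\qquad\Delta\,\ell'\log K\to0\quad(K\to\infty).
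\end{equation}
Let $m_*=\lceil d(C_1+3)m\rceil$, $N_0=a_{m_*}$ and $\mathcal A=\{\alpha\in\N^d:|\alpha|\le m_*+C_2K\}$. Then $\log N_0\le Cm\log m$, which gives the asserted bound if $\eta'$ is small.

Consider the vectors $\sum_{\mathcal A}c_\alpha\alpha$ with $c$ subject to the first two conditions of \eqref{eq:coef}. They form a compact convex subset of $\lambda^\perp$. By finite-dimensional duality, its support function at $w$ is
\[
N_0\min_{\deg P\le K}\ \max_{\alpha\in\mathcal A}|P(\omega_\alpha)-\ip\alpha w|/a_{|\alpha|}.
\]
We must show that this is at least $1$ for each unit $w\perp\lambda$. Let $p^\circ=C_1m(1,\dots,1)$ and $x_\alpha=\ip{\alpha-p^\circ}\lambda$. Translating the variable, suppose for a contradiction that $\deg P\le K$ and
\begin{equation}\label{eq:contra}
|P(x_\alpha)-\ip\alpha w|\le a_{|\alpha|}/a_{m_*}\qquad(\alpha\in\mathcal A).
\end{equation}
Put $Q(x)=\ell x$ for $x\ge0$ and $Q(x)=\ell'|x|$ for $x<0$. Let $M=\max_{I_K}|P|e^{-Q}$.

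\medskip\noindent{\bf Step ii: $|P|\le Me^Q$ on all of $\R$.} For $x>K$, applying (C) on $[0,K/2]$ gives
\[
|P(x)|\le Me^{\ell K/2}(8x/K)^K\le Me^{\ell x},
\]
because $\ell\ge6$. With both signs, the range $x<-K$ is symmetric.

With one sign, let $g$ be the Taylor polynomial of $e^{-\ell y}$ of degree $\lceil8\ell K\rceil$. Its remainder on $[0,K]$ is at most $(e/8)^{8\ell K}\le e^{-\ell K}$, so $|g(y)|\le2e^{-\ell y}$ there. Also $g\ge1$ on $(-\infty,0]$. The polynomial $P(y-m/2)g(y)$ has degree at most $10\ell K$ and is bounded by $2Me^{\ell'm/2}$ on $[0,K]$. Use (C) and $\operatorname{arcosh}(1+2v)\le2\sqrt v$. For $u\ge m/2$ we obtain
\[
|P(-m/2-u)|\le2Me^{\ell'm/2}\exp(20\ell\sqrt{Ku})\le Me^{\ell'(m/2+u)},
\]
since $20\ell\sqrt{Ku}\le29\ell\sqrt{K/m}\,u$.

\medskip\noindent{\bf Step iii: a derivative bound.} We claim that
\begin{equation}\label{eq:bern}
|P'(x)|\le C\ell'(\log K)Me^{Q(x)}\qquad(|x|\le2K).
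\end{equation}
We may assume $M>0$. Let $y_0=1/(\ell'\log K)$, $|x|\le3K$ and $0<|y|\le y_0$. The Poisson inequality, which holds for each linear factor of $P$, gives
\[
\log\frac{|P(x+iy)|}M\le\frac1\pi\int_\R\frac{|y|}{s^2+y^2}\log\frac{|P(x+s)|}M\,ds .
\]
For $|s|\le K^2$ the last logarithm is at most $Q(x)+\ell'|s|$, by Step ii. For $|s|>K^2$ it is at most $CK\log|s|$, by (C) on $[0,1]$. The right side is therefore at most
\[
Q(x)+\pi^{-1}\ell'|y|\log(1+K^4/y^2)+C\le Q(x)+C.
\]
Cauchy's estimate on circles of radius $y_0$ proves \eqref{eq:bern}.

\medskip\noindent{\bf Step iv: the contradiction.} Given $x\in I_K$, put $p=p^\circ+(x/\lambda_j)e_j$, choosing $j$ with $x/\lambda_j\ge0$ when possible. Otherwise $|x|\le m$, and any $j$ will do. All coordinates of $p$ are at least $m$. Lemma~\ref{lem:net} thus gives $\alpha\in\N^d$ with
\[
|x_\alpha-x|\le\Delta,\qquad|\alpha|\le m_*+C_2|x|.
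\]
For large $K$ we have $a_{|\alpha|}/a_{m_*}\le K^{2C_2|x|}=e^{\ell|x|}$. So \eqref{eq:contra} yields $|P(x_\alpha)|\le2m_*e^{Q(x)}$. By \eqref{eq:mesh} and \eqref{eq:bern}, $|P(x)-P(x_\alpha)|\le o(1)Me^{Q(x)}$, uniformly in $x$. Hence $M\le4m_*$.

Now apply Lemma~\ref{lem:net} to $p^\circ\pm2\sqrt d\,mw$. We get $\alpha_\pm\in\N^d$ with $|\alpha_\pm|\le m_*$, $|x_{\alpha_\pm}|\le\Delta$ and $\ip{\alpha_+-\alpha_-}w\ge2m$. By \eqref{eq:contra}, $P(x_{\alpha_+})-P(x_{\alpha_-})\ge2m-2$. By \eqref{eq:mesh} and \eqref{eq:bern}, the same difference is $o(m)$. This is the contradiction.
\end{proof}

We turn these polynomials into a stability estimate.

\begin{proposition}\label{prop:stab}
Under \textnormal{A1--A5}, the quantity
\[
\psi(u)=\sup\{\rho(A,A^*):\theta\in\Theta,\ G\text{ arbitrary},\ D(\PP_{\theta,G},\PP^*)\le1/u\}
\]
tends to zero as $u\to\infty$. If $r=1$, then $\psi(u)=O(1/u)$. If $r\ge2$ and \textnormal{A7} holds, then $\psi(u)\le u^{-1}\exp\{L(u)^{\kappa+\eta}\}$ for each $\eta>0$ and all large $u$.
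\end{proposition}

\begin{proof}
Take any sequence of triples $(u,\theta,G)$ with $u\to\infty$ and $D:=D(\PP_{\theta,G},\PP^*)\le1/u$; we suppress its index. It suffices to prove the corresponding bounds on $\rho(A,A^*)$ along a subsequence.

\medskip\noindent{\bf Step i: consistency.} Pass to a subsequence with $\theta\to\theta_\infty$ and $G\to G_\infty$ weakly. Then $\PP_{\theta_\infty,G_\infty}$ has the moments of $\PP^*$, hence the same entire moment generating function. The logarithm of this function is $\frac12\xi^\top\Sigma_\infty\xi+O(\|\xi\|)$ for real $\xi$. So $\Sigma_\infty=\Sigma^*$, and the two laws of the noise-free state coincide. By A5 and Lemma~\ref{lem:rigid}(b), the limiting trajectory is the true one after an affine change of time. In particular $\rho(A,A^*)\to0$.

\medskip\noindent{\bf Step ii: local coordinates.} Apply that change of time to the whole sequence, transporting $G$. This changes neither $\PP_{\theta,G}$ nor $\rho$. Work in the coordinates $z=V^{-1}x$, also for the covariances. Since the true eigenvalues are simple, the competing trajectory has the form
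\[
(I_d+B')(e^{\lambda_j't})_j,\qquad B'\to0,\quad\lambda'\to\lambda.
\]
A further affine change of time, tending to the identity, makes $\lambda_1'=\lambda_1$ and $B'_{11}=0$. All the time distributions remain supported in a fixed compact interval $I\supset[0,T]$. Write
\[
(B',\lambda'-\lambda,\Sigma-\Sigma^*)=\delta\,(B,\mu,S),\qquad\|B\|+\|\mu\|+\|S\|=1.
\]
Then $\delta\to0$ and $\rho(A,A^*)\le C\delta$, so we may assume $\delta>1/u$. On $I$ the competing trajectory is $\gamma+\delta v+O(\delta^2)$, where $v(t)=(B+t\diag\mu)\gamma(t)$.

Write $S{:}\nabla^2=\sum S_{jk}\partial_j\partial_k$. For a polynomial $\Phi$, the statistic $\exp(-\frac12\Sigma^*{:}\nabla^2)\Phi$ has mean $\int\Phi(\gamma)\,dG^*$ under the true law. Under the competing law, its mean is the $G$-average of $\exp(\frac\delta2S{:}\nabla^2)\Phi$ along the competing trajectory. By \eqref{eq:dual} and Taylor's formula, there is a fixed $b_0$ such that
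\begin{equation}\label{eq:star}
\Big|\int\Phi(\gamma)\,d(G-G^*)+\delta\int\big(\nabla\Phi(\gamma)\cdot v+\tfrac12S{:}\nabla^2\Phi(\gamma)\big)dG\Big|\le C\delta\zeta\|\Phi\|_{b_0},
\end{equation}
where $\zeta=D/\delta+\delta$. We seek a lower bound on $\zeta$, so assume $\zeta\le1$. As $\delta\le\zeta$, \eqref{eq:star} implies
\begin{equation}\label{eq:transfer}
\Big|\int\Phi(\gamma)\,d(G-G^*)\Big|\le C\zeta\|\Phi\|_{b_0}.
\end{equation}

By differentiation of measures, $\liminf_{h\to0}G^*([t-h,t+h])/h>0$ for $G^*$-almost every $t$. By A5 we can fix $2d$ distinct such points $t_i$. If a function $f$ is bounded by $H$ and $H$-Lipschitz on $I$, then $|f|\ge|f(t_i)|/2$ within distance $|f(t_i)|/(2H)$ of $t_i$. Therefore
\begin{equation}\label{eq:point}
|f(t_i)|^3\le CH\int f^2\,dG^*.
\end{equation}
Let $K=\lceil2\log(1/\delta)\rceil$. Given $i$ and a unit $\nu\perp\dot\gamma(t_i)$, take $F$ from Proposition~\ref{prop:key}, with $b=6b_0$ and with $\eta/2$ in place of $\eta$. Then $|F\circ\gamma|\le N\delta^2$ on $I$.

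\medskip\noindent{\bf Step iii: the covariance.} Let $W=\nabla F^\top S\nabla F$ and $\Phi=F^2W$, so $\|\Phi\|_{b_0}\le CN^4$. Along $\gamma$, each of $\Phi$, $\nabla\Phi$ and $\frac12S{:}\nabla^2\Phi-W^2$ contains a factor $F$ and is $O(N^4\delta^2)$. Hence \eqref{eq:star} gives $\int W(\gamma)^2dG\le CN^4\zeta$. By \eqref{eq:transfer} the same holds for $G^*$, and \eqref{eq:point} gives $|\nu^\top S\nu|^3\le CN^6\zeta$.

The hyperplanes $\dot\gamma(t_i)^\perp$ are distinct, and a quadratic form vanishing on three distinct hyperplanes is zero. By equivalence of norms,
\begin{equation}\label{eq:S}
\|S\|\le CN^2\zeta^{1/3}.
\end{equation}

\medskip\noindent{\bf Step iv: the trajectory.} Let $0<\varepsilon<1/2$. On the curve, $t=\lambda_1^{-1}\log z_1$. The Taylor series of the logarithm about $\max_I\gamma_1$ converges geometrically on $\gamma_1(I)$. Truncating at degree $k=\lceil C\log(1/\varepsilon)\rceil$ gives a polynomial $U$ with
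\[
\sup_{t\in I}|U(\gamma(t))-t|\le\varepsilon,\qquad\|U\|_b\le N_\varepsilon:=(Ck)^k.
\]
Let $f(t)=\nabla F(\gamma(t))\cdot v(t)$, and now let $W(z)=\nabla F(z)\cdot(B+U(z)\diag\mu)z$. The function $f$ and its derivative are $O(N)$, and $|W\circ\gamma-f|\le C\varepsilon N$. Taking $\Phi=FW$ in \eqref{eq:star} gives
\[
\Big|\int f\,W(\gamma)\,dG\Big|\le CN^2N_\varepsilon(\zeta+\|S\|).
\]
Replace $fW$ by $W^2$, pass to $G^*$ by \eqref{eq:transfer}, and replace $W^2$ by $f^2$. This gives
\[
\int f^2dG^*\le CN^2\{\varepsilon+N_\varepsilon^2(\zeta+\|S\|)\}.
\]
Now \eqref{eq:point}, with $H=CN$, bounds $f(t_i)=\nu\cdot v(t_i)$. Since $B_{11}=\mu_1=0$, Lemma~\ref{lem:rigid}(a) and equivalence of norms give $\|B\|+\|\mu\|\le C\max_{i,\nu}|\nu\cdot v(t_i)|$. With \eqref{eq:S} we conclude that
\[
1\le C(\varepsilon N^3+N^6N_\varepsilon^2\zeta^{1/3}).
\]
Choosing $\varepsilon=1/(2CN^3)$ yields $\zeta\ge e^{-Z}$, where $Z=C\log N\,\log(2+\log N)$.

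We may assume $\eta$ small, so $Z=o(\log(1/\delta))$. Thus $D/\delta=\zeta-\delta\ge e^{-Z}/2$, that is, $\delta\le2e^Z/u$. If $r=1$, then $Z$ is bounded. If $r\ge2$, then $K\le\lceil2\log u\rceil$ gives $Z=o(L(u)^{\kappa+\eta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:graph}]
Summing variances gives $\EE D(\PP_n,\PP^*)^2\le\bar\sigma^2/n$. By Markov's inequality, $A^*\in\mathcal C_n$ with probability at least $1-\alpha_0$, and then no false link is reported. By the triangle inequality, the fitted law and all laws admitted in the definition of $\mathcal C_n$ are within $O_p(n^{-1/2})$ of $\PP^*$ in $D$. Proposition~\ref{prop:stab} gives the theorem. Finally, $\rho(A,A^*)<|a_{jk}^*|/\|A^*\|$ forces $a_{jk}\ne0$, so every true link is reported with probability tending to one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

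We need two lemmas.

\begin{lemma}\label{lem:chi}
Let $\pi,\pi'$ be probability measures on a fixed bounded subset of $\R^d$, and let $\Sigma$ lie in a fixed compact set of positive definite matrices. Put $\Delta_\alpha=\int z^\alpha d(\pi'-\pi)$. The chi-square divergence $\chi^2$ of $\pi'*N(0,\Sigma)$ from $\pi*N(0,\Sigma)$ satisfies
\[
\chi\le\sum_{\alpha\ne0}C^{|\alpha|}|\Delta_\alpha|/\sqrt{|\alpha|!}\,.
\]
If $n\chi^2\to0$, the total variation distance between the $n$-fold products tends to zero.
\end{lemma}

\begin{proof}
Let $a$ be the mean of $\pi$. By Jensen's inequality, the density of $\pi*N(0,\Sigma)$ is at least $c$ times that of $N(a,\Sigma)$. A Gaussian integral then gives
\[
\chi^2\le C\iint\exp\{(z-a)^\top\Sigma^{-1}(z'-a)\}\,d(\pi'-\pi)(z)\,d(\pi'-\pi)(z').
\]
Expand the kernel in monomials $z^\alpha z'^\beta$. Only $\alpha,\beta\neq0$ contribute. Cauchy's estimate on polydiscs of radii $\sqrt{|\alpha|}$ and $\sqrt{|\beta|}$ bounds their coefficients by $C^{|\alpha|+|\beta|}/\sqrt{|\alpha|!\,|\beta|!}$. For the last claim, the products have divergence $(1+\chi^2)^n-1$.
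\end{proof}

\begin{lemma}\label{lem:wave}
Fix $\varepsilon>0$. There is $c>0$ such that the following holds for all large $K$, in both of the cases
\begin{enumerate}
\item[\textnormal{(a)}] $\Omega=c\log^2K$ and $e_\xi(x)=e^{i\xi x}$, for $x\in\R$;
\item[\textnormal{(b)}] $\Omega=\sqrt K/2$ and $e_\xi(x)=\cos(\xi\sqrt x)$, for $x\ge0$.
\end{enumerate}
For $|\xi|\le\Omega$ there is a polynomial $p_\xi$ of degree at most $K$, continuous in $\xi$, with $p_\xi(0)=1$ and
\[
|p_\xi(x)-e_\xi(x)|\le e^{-K^{1/3}}\ \ (|x|\le K^{1/3}),\qquad|p_\xi(x)|\le2e^{\varepsilon|x|\log(2+|x|)}
\]
on the stated domain.
\end{lemma}

\begin{proof}
(a) Let $J=\lfloor\frac13\log_2K\rfloor$, $s=c'\log K$ and $X_j=2^jK^{1/3}$ for $0\le j<J$. For $|\xi|\le Js$, let $g_j$ be the Taylor polynomial of $e^{i\xi x/J}$ of degree $k_j=\lceil e^2sX_j\rceil\le8sX_j$. Put $p_\xi=\prod_jg_j$. Its degree is at most $8sK^{2/3}\le K$.

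For $|x|\le X_j$, Taylor's formula gives $|g_j(x)-e^{i\xi x/J}|\le e^{-k_j}$. This proves the approximation bound, and shows that the factors with $X_j\ge|x|$ have a product of modulus at most $2$. For $|x|>X_j$, a termwise estimate gives $|g_j(x)|\le e^{sX_j}(|x|/X_j)^{k_j}$. Hence
\[
\log\frac{|p_\xi(x)|}2\le\sum_{X_j<|x|}sX_j\Big(1+8\log\frac{|x|}{X_j}\Big)\le Cs|x|.
\]
The sum is empty unless $|x|>K^{1/3}$, and then $s\le3c'\log|x|$. Take $c'$ small.

(b) Let $p_\xi(x)=\sum_{k\le K}(-\xi^2x)^k/(2k)!$. On $[0,K]$ the error is at most $(K/2)^{2K+2}/(2K+2)!\le e^{-K/2}$. For $x>K$ we have $|p_\xi(x)|\le e^{|\xi|\sqrt x}\le e^{x/2}$, which suffices for large $K$.
\end{proof}

We perturb $G^*$ as follows. Given $K$, let $\varphi$ be the convolution of $K+2$ uniform densities of width $|I_0|/(K+2)$, placed so that its support is $I_0$. Then $\varphi\in C^K$ and $\|\varphi^{(j)}\|_\infty\le(CK)^{j+1}$ for $j\le K$. Let $\hat\varphi(\omega)=\int e^{\omega t}\varphi(t)dt$, which lies between $e^{-T|\omega|}$ and $e^{T|\omega|}$ for real $\omega$. For $\deg P\le K$, integration by parts gives
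\begin{equation}\label{eq:h}
\int e^{\omega t}h(t)\,dt=P(\omega)\hat\varphi(\omega),\qquad h=P(-\partial_t)\varphi.
\end{equation}
If $P$ is real, $P(0)=0$ and $\|h\|_\infty$ is small, then by A6 the measure $G^*+h\,dt$ is a probability measure that dominates $G^*/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Step i: the alternative system.} If $r\in\{1,d\}$, take any $E$. Otherwise, the smallest subspace of $\R^d$ that is defined over $\mathbb Q$ and contains $\lambda$ has dimension $r\ge2$. Choose $\mu$ in it, not parallel to $\lambda$, and put $E=V\diag(\mu)V^{-1}$.

Write $\delta=\delta_n$. The trajectory of $\theta_n$ is $V'(e^{\lambda'_jt})_j$, with $V'=V+O(\delta)$ and $\lambda'=\lambda+O(\delta)$. If $1<r<d$, then $V'=V$ and $\lambda'=\lambda+\delta\mu$. Use the coordinates $z=V'^{-1}x$, and put
\[
\omega_\alpha'=\ip\alpha{\lambda'},\qquad b_\alpha=\int\big\{(V'^{-1}V\gamma(t))^\alpha-e^{\omega'_\alpha t}\big\}dG^*(t).
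\]
Then $b_0=0$, $|b_\alpha|\le\delta C^{|\alpha|}$, and $|\omega_\alpha'|\le C_0|\alpha|$ for a fixed $C_0$. For $G_n=G^*+h\,dt$ as in \eqref{eq:h}, the moment differences are
\begin{equation}\label{eq:Delta}
\Delta_\alpha=P(\omega_\alpha')\hat\varphi(\omega'_\alpha)-b_\alpha .
\end{equation}
With $P=0$, Lemma~\ref{lem:chi} gives $\chi\le C\delta$, which proves (i). From now on $r\ge2$. By the choice of $E$, the equality $\omega_\alpha=\omega_\beta$ implies $\omega_\alpha'=\omega_\beta'$ and $b_\alpha=b_\beta$.

\medskip\noindent{\bf Step ii: the degree to be matched.} Let $K=\lfloor\log n/(10\log\log n)\rfloor$, and apply Lemma~\ref{lem:wave} with $\varepsilon=1/(4C_0)$. With both signs, use case (a) and put $y(x)=x$. With one sign, use case (b) and put $y(x)=\sqrt x$. Here we treat positive frequencies; for negative ones, replace $x$ by $-x$ in the construction of $P$.

Choose integers $m\to\infty$ with $m=o(K^{1/3})$ such that the distinct values among $y(\omega_\alpha)$, $\alpha\in\N^d$, $|\alpha|\le m$, are at least $12/\Omega$ apart. This is always possible if $m$ grows slowly enough.

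Under A7, these gaps are at least $cm^{-g-\eta'}$ for any fixed $\eta'>0$, where $g=r-1$ in case (a) and $g=r-\frac12$ in case (b). We can then take $m=\lfloor\Omega^{1/(g+2\eta')}\rfloor$. This is $o(K^{1/3})$, and $m/2\ge L(n)^{\kappa-\eta}$ for small $\eta'$ and large $n$. So (ii) and (iii) both follow once we treat all
\[
\delta\le n^{-1/2}e^{m/2}.
\]
Note that then $\delta\le n^{-1/3}$ for large $n$.

\medskip\noindent{\bf Step iii: interpolation.} Let $y_l$ be the distinct values of $y(\omega'_\alpha)$, $|\alpha|\le m$, together with their negatives in case (b). They have moved by $O(m\delta)$ from the unperturbed values, so they are at least $6/\Omega$ apart. Assign to them the data $b_\alpha/\hat\varphi(\omega_\alpha')$, symmetrically in case (b). By Step i the data are well defined and bounded by $\delta C^m$.

The kernel $\mathsf k(y)=\{\sin(\Omega y/2)/(\Omega y/2)\}^2$ is the Fourier transform of a probability measure on $[-\Omega,\Omega]$. It satisfies $\mathsf k(0)=1$ and
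\[
\sum_{l'\ne l}\mathsf k(y_l-y_{l'})\le2\sum_{j\ge1}(3j)^{-2}<\tfrac12 .
\]
So a unique combination of the functions $\mathsf k(y-y_l)$ interpolates the data, and its coefficients are at most $2\delta C^m$. In case (b) it is even, by uniqueness. As a function of $x$, it has the form $\int e_\xi(x)\,d\sigma(\xi)$ for a measure $\sigma$ on $[-\Omega,\Omega]$ of total variation at most $\delta C^m$.

Put $P=\operatorname{Re}\int p_\xi\,d\sigma(\xi)$. Then $P(0)=b_0=0$. Since $|P|\le\delta C^m$ on $[0,1]$, (C) bounds its coefficients by $\delta C^{m+K}$. Hence
\[
\|h\|_\infty\le\delta K^{2K}\le n^{-1/3+1/5}\to0,
\]
and $G_n$ is a probability measure for large $n$.

\medskip\noindent{\bf Step iv: the divergence.} For $|\alpha|\le m$, \eqref{eq:Delta} and the approximation bound give $|\Delta_\alpha|\le\delta C^me^{-K^{1/3}}$. For $|\alpha|=k>m$, the growth bound and the choice of $\varepsilon$ give $|\Delta_\alpha|\le\delta C^k(k!)^{1/4}$. By Lemma~\ref{lem:chi}, for large $n$,
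\[
\chi\le\delta\Big(C^me^{-K^{1/3}}+\sum_{k>m}C^k(k!)^{-1/4}\Big)\le\delta e^{-m}.
\]
Thus $n\chi^2\le e^{-m}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}
Fix an integer $J>1/a$; constants may depend on it. Keep $V$, $x_0^*$ and $\Sigma^*$ fixed. Choose $q>0$ and $k\in\Z^d$ such that the system with spectrum $\lambda^\circ=qk$ is interior to $\mathcal U$ and satisfies A1--A3. Fix $\mu$ not parallel to $\lambda^\circ$. We compare the spectra
\[
\lambda^\circ+u\mu\quad\text{and}\quad\lambda^\circ+u(1+s)\mu,\qquad u=n^{-1/J},
\]
with time distributions $G^*$ and $G'=G^*+h\,dt$. The number $s\in(0,1)$ is chosen below.

Let $m=\lceil2\log n/\log\log n\rceil$, $M=m\|k\|_\infty$ and $K=J(2M+1)$. Take $\varphi$ as in \eqref{eq:h}, and write $\hat G(\zeta)=\int e^{\zeta t}dG(t)$. Put
\[
\Pi(\zeta)=\prod_{|l|\le M}(\zeta-ql)^J,\qquad g_l(\zeta)=\hat G^*\Big(ql+\frac{\zeta-ql}{1+s}\Big)-\hat G^*(\zeta).
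\]
Consider the discs of radius $\min(q/4,1/T)$ about the points $ql$, $|l|\le M$. On the $l$th disc, $|g_l|\le sC^m$ and $\operatorname{Re}\hat\varphi\ge C^{-m}$. On its boundary, $|\Pi|\ge(c^MM!^2)^J\ge(c'K)^K$. Hermite's formula, with integrals over these boundaries,
\[
P(x)=\sum_{|l|\le M}\frac1{2\pi i}\oint\frac{g_l(\zeta)}{\hat\varphi(\zeta)\Pi(\zeta)}\,\frac{\Pi(\zeta)-\Pi(x)}{\zeta-x}\,d\zeta,
\]
defines a real polynomial of degree less than $K$ such that $P\hat\varphi-g_l$ has a zero of order at least $J$ at each $ql$. In particular $P(0)=0$.

The last quotient in the integrand is a sum of $K$ products, each with $K-1$ factors of the form $x-ql'$ or $\zeta-ql'$. Substituting $x=-\partial_t$ and applying it to $\varphi$ gives a function bounded by $(CK)^K$. Therefore $h=P(-\partial_t)\varphi$ satisfies $\|h\|_\infty\le sC_3^m$ for some $C_3>1$. Take $s=C_3^{-2m}=n^{-o(1)}$. For large $n$, $G'$ is then a probability measure with $G'\ge G^*/2$.

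By construction, $y\mapsto\hat G'(ql+(1+s)y)-\hat G^*(ql+y)$ has a zero of order at least $J$ at $0$, for $|l|\le M$. In the coordinates $z=V^{-1}x$, its value for $l=\ip\alpha k$ and $y=u\ip\alpha\mu$ is the moment difference $\Delta_\alpha$. Taylor's formula gives $|\Delta_\alpha|\le u^JC^{|\alpha|}$ for $|\alpha|\le m$, and trivially $|\Delta_\alpha|\le C^{|\alpha|}$ for all $\alpha$. By Lemma~\ref{lem:chi},
\[
\chi\le Cu^J+C^m/\sqrt{m!}=n^{-1+o(1)},
\]
so the total variation distance between the two samples tends to zero. The two matrices are at $\rho$-distance at least $cus=n^{-1/J-o(1)}$, which exceeds $2n^{-a}$ for large $n$. No estimate is within $n^{-a}$ of both, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arnold(1988)]{arnold} V.~I. Arnold. \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}. Springer, 2nd edition, 1988.

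\bibitem[Butucea and Taupin(2008)]{butucea} C. Butucea and M.-L. Taupin. New $M$-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 44:393--421, 2008.

\bibitem[Cai and Low(2011)]{cai} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Casolo et~al.(2026)]{casolo} C. Casolo, S. Becker, and N. Kilbertus. Identifiability challenges in sparse linear ordinary differential equations. \emph{ICLR}, 2026. arXiv:2506.09816.

\bibitem[Cassels(1957)]{cassels} J.~W.~S. Cassels. \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.

\bibitem[Chan and Mak(1985)]{chan} L.~K. Chan and T.~K. Mak. On the polynomial functional relationship. \emph{J. Roy. Statist. Soc. B}, 47, 1985.

\bibitem[Huang and Schneider(2009)]{huang} T.-K. Huang and J. Schneider. Learning linear dynamical systems without sequence information. \emph{ICML}, 425--432, 2009.

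\bibitem[Ingham(1936)]{ingham} A.~E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Math. Z.}, 41, 1936.

\bibitem[Kukush et~al.(2004)]{kukush} A. Kukush, I. Markovsky, and S. Van Huffel. Consistent estimation in an implicit quadratic measurement error model. \emph{Comput. Statist. Data Anal.}, 47, 2004.

\bibitem[Matsumoto et~al.(2017)]{matsumoto} H. Matsumoto et~al. SCODE: an efficient regulatory network inference algorithm from single-cell RNA-Seq during differentiation. \emph{Bioinformatics}, 33, 2017.

\bibitem[Nevai and Totik(1986)]{nevai} P. Nevai and V. Totik. Weighted polynomial inequalities. \emph{Constr. Approx.}, 2, 1986.

\bibitem[Schmidt(1970)]{schmidt} W.~M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. \emph{Acta Math.}, 125, 1970.

\bibitem[Stanhope et~al.(2014)]{stanhope} S. Stanhope, J.~E. Rubin, and D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. \emph{SIAM J. Appl. Dyn. Syst.}, 13, 2014.

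\bibitem[Stein and Worah(n.d.)]{stein} C. Stein and P. Worah. Approximating a linear dynamical system from non-sequential data. Manuscript, \texttt{cs.nyu.edu/\textasciitilde pworah/pathways.pdf}.

\bibitem[Taupin(2001)]{taupin} M.-L. Taupin. Semi-parametric estimation in the nonlinear structural errors-in-variables model. \emph{Ann. Statist.}, 29, 2001.

\bibitem[Tran et~al.(2026)]{tran} L.~V. Tran, T. Tran, and P. Nguyen. Robust SDE parameter estimation under missing time information setting. arXiv:2601.20268, 2026.

\bibitem[Trapnell et~al.(2014)]{trapnell} C. Trapnell et~al. The dynamics and regulators of cell fate decisions are revealed by pseudotemporal ordering of single cells. \emph{Nature Biotechnology}, 32, 2014.

\bibitem[Wang et~al.(2024)]{wang} Y. Wang, W. Huang, M. Gong, X. Geng, T. Liu, K. Zhang, and D. Tao. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2210.05955.

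\bibitem[Wu and Yang(2020)]{wu} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.

\end{thebibliography}
\end{document}
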